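\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of asymptotic normality in panel data models with a generalized factor structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the profile least squares estimator of Rodriguez-Poo, Soberon and Sperlich is $\sqrt{NT}$-consistent and asymptotically normal, for fixed and for growing $T$. The kernel is written as a convolution of two square integrable functions, after which the remainder terms are bounded by one variance inequality and Cauchy--Schwarz. The proof needs no U-statistic theory, exponential inequality, covering argument or sample splitting. The original theorem is false as printed: its covariance formula must be corrected, and it lacks conditions on the bandwidth, on the support of the controls and on the error moments. We prove the corrected statement under the original dependence and exogeneity assumptions, and show by counterexamples that none of the added conditions can be dropped.
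\end{abstract}

\section{Introduction}\label{sec:intro}

A flexible way to allow for unobserved heterogeneity in a panel regression is to write
\begin{equation}\label{eq:factor}
y_{it}=x_{it}'\beta+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
with latent loadings $\lambda_i$, latent factors $f_t$ and an unknown function $m_0$. \citet{RSS}, henceforth RSS, use observed controls $w_{it}\in\R^d$ to reduce (\ref{eq:factor}) to a partially linear model, and estimate $\beta$ by local linear profile least squares. Their main result, Theorem 2.1 of the arXiv version, asserts that this estimator is asymptotically normal at rate $\sqrt{NT}$, whether $T$ is fixed or tends to infinity. That theorem is our subject. We do not treat their results on the nonparametric component or on the specification test.

The difficulty is to show that the smoothing error is negligible. The smoother has a random denominator, and it is evaluated on the same dependent observations from which it was computed. RSS take this step from Lemma S3.1 of a supplement, which we have not seen and do not use.

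There are two usual ways to carry out such a step. The first expands the remainder into multiple sums and computes their moments, one pattern of indices at a time. It goes back to \citet{Robinson}; see \citet{LiStengos} for short panels and \citet{FanLi} for absolutely regular time series. The second starts from uniform convergence rates for kernel averages. This is the route of \citet{FanHuang}, the closest predecessor of the theorem, who rely on \citet{MackSilverman}. Under strong mixing, such rates are proved by truncation, exponential inequalities and covering, and they use conditions on joint densities \citep{Hansen} that RSS do not impose.

Our argument uses only covariances between pairs of observations, and several of its ingredients are known. \citet{Bierens} and \citet{Andrews95} obtain uniform consistency from second moments by Fourier inversion; Lemma \ref{lem:kernel}(a) below is a bound of their type. \citet{Andrews91} avoids chaining by expanding a fixed class of smooth functions in a series, and \citet{SHW} separate the arguments of a dependent V-statistic by a Fourier expansion. Lemma \ref{lem:kernel}(c) rests on the same idea of separation. What we add is that one factorization of the kernel, the elementary one behind the Sobolev embedding, controls the denominator, the linear remainder and the quadratic remainder together, over the sharp range of bandwidths.

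The statement in RSS needs correction before it can be proved. Let $n=NT$ and let $h$ be the bandwidth. RSS allow bandwidths for which a bias of order $h^4$, or one of order $(nh^d)^{-1}$, exceeds $n^{-1/2}$. They also allow supports on which the estimator does not exist, and errors with very heavy tails. Assumption \ref{as:new} excludes these four cases. Finally, their printed covariance differs from the variance of the score, with which their proof identifies it. Apart from these corrections we keep the full scope of the theorem: i) the estimator is unchanged and untrimmed; ii) exogeneity is only contemporaneous; iii) the mixing rate is the same, and no joint densities are assumed; iv) $N$ and $T$ may grow at any relative rate.

Section \ref{sec:est} defines the estimator and states the theorem. Section \ref{sec:val} explains why the corrections are needed, and Section \ref{sec:con} concludes. All proofs are in Appendix A. The proof of the theorem comes first and does not depend on Section \ref{sec:val}.

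\section{The estimator and its asymptotic properties}\label{sec:est}

\subsection{Model and estimator}

The identifying Assumptions 2.1 and 2.2 of RSS turn (\ref{eq:factor}) into
\begin{equation}\label{eq:plm}
y_{it}=x_{it}'\beta+g(w_{it})+\epsilon_{it},\qquad E(\epsilon_{it}\mid x_{it},w_{it})=0,
\end{equation}
where $g(w_{it})=E[m_0(\lambda_i,f_t)\mid w_{it}]$ and $\epsilon_{it}=u_{it}+m_0(\lambda_i,f_t)-g(w_{it})$. Only (\ref{eq:plm}) is used in the proof.

Write $(x,w,\epsilon)$ for a generic observation. For a function $\varphi$ of it, $P\varphi$ is its expectation and $P_n\varphi$ is its average over the $n=NT$ observations. For a function $L$ on $\R^d$ put $L_h(s)=h^{-d}L(s/h)$. Let $K(s)=\prod_{j=1}^dk(s_j)$ for a univariate kernel $k$, let $q(s)=(1,s')'$, and let $e_1=(1,0,\dots,0)'$. The local linear regression of a scalar variable $U$ on $w$, evaluated at $z$, is $e_1'\widehat A(z)^{-1}\widehat V(z)$, where
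\begin{equation}\label{eq:ll}
\widehat A(z)=P_n\big[(Kqq')_h(w-z)\big],\qquad \widehat V(z)=P_n\big[U\,(Kq)_h(w-z)\big].
\end{equation}
Let $S$ be the $n\times n$ matrix that maps the sample values of $U$ to their fitted values. With the data stacked in $X$ and $Y$, the estimator of RSS is
\begin{equation}\label{eq:beta}
\widehat\beta=\big[X'(I-S)'(I-S)X\big]^{-1}X'(I-S)'(I-S)Y .
\end{equation}

\subsection{Asymptotic properties}

Throughout, $N\to\infty$ and either (i) $T$ is fixed or (ii) $T\to\infty$. Put $B_x(w)=E(x\mid w)$, $v=x-B_x(w)$ and $\Omega_x=E(vv')$. Let $\alpha(\tau)$ be the strong mixing coefficient at lag $\tau$ of the time series of one unit. The first three assumptions collect what we need from Assumptions 2.3--2.11 of RSS.

\begin{assumption}\label{as:kernel}
$k$ is a symmetric Lipschitz probability density with compact support.
\end{assumption}

\begin{assumption}\label{as:dep}
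The sequences $\{(x_{it},w_{it},\epsilon_{it})\}_{t\ge1}$ are strictly stationary and i.i.d.\ across $i$, and $E\|v\epsilon\|^{2(1+\gamma)}<\infty$ for some $\gamma>0$. In case (ii), $\alpha(\tau)=O(\tau^{-\vartheta})$ with $\vartheta=(2+\gamma)(1+\gamma)/\gamma$.
\end{assumption}

\begin{assumption}\label{as:design}
The support $\W$ of $w$ is compact, and on it $w$ has a density $\rho$ that is bounded and bounded away from zero. The functions $g$ and $B_x$ are twice continuously differentiable on a neighborhood of $\W$. Moreover, $E\|x\|^4<\infty$ and $\Omega_x$ is nonsingular.
\end{assumption}

Here we have made two customary readings explicit: independence across $i$ refers to whole time series, and a function is smooth on $\W$ if it extends smoothly to a neighborhood. The next assumption contains the additions.

\begin{assumption}\label{as:new}
\hfill
\begin{itemize}
\item[a)] $nh^8\to0$.
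\item[b)] $nh^{2d}\to\infty$.
\item[c)] There is $c_0>0$ such that $\int_{\W}K_h(s-z)\,ds\ge c_0$ for all $z\in\W$ and all small $h$.
\item[d)] $E\epsilon^4<\infty$.
\end{itemize}
\end{assumption}

For $d=1$, parts a) and b) are the bandwidth conditions of \citet{FanHuang} without their logarithmic factor. Part c) holds if $\W$ is a box, or if $\W$ is a convex body and $k(0)>0$. Part d) follows from the moment condition of order $4+\gamma$ in Assumption 2.5 of RSS, whether that is read as a uniform bound or as an unconditional one. RSS list Assumption 2.5 for case (i). For case (ii) they omit it from the statement but invoke it in the proof.

\begin{theorem}\label{thm:main}
In model (\ref{eq:plm}), under Assumptions \ref{as:kernel}--\ref{as:new}, $\widehat\beta$ exists with probability tending to one. Let
\[
\Sigma_T=\frac1T\sum_{t=1}^T\sum_{t'=1}^TE\big(\epsilon_{it}\epsilon_{it'}\,v_{it}v_{it'}'\big).
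\]
\begin{itemize}
\item[(i)] If $N\to\infty$ with $T$ fixed, then
\[
\sqrt{NT}(\widehat\beta-\beta)\overset{d}{\to}\mathcal N\big(0,\Omega_x^{-1}\Sigma_T\Omega_x^{-1}\big).
\]
\item[(ii)] If $N,T\to\infty$, then $\Sigma_\infty=\lim_{T\to\infty}\Sigma_T$ exists and
\[
\sqrt{NT}(\widehat\beta-\beta)\overset{d}{\to}\mathcal N\big(0,\Omega_x^{-1}\Sigma_\infty\Omega_x^{-1}\big).
\]
\end{itemize}
\end{theorem}

\section{Validation of the corrections}\label{sec:val}

In this section a \emph{sign} is a random variable uniform on $\{-1,1\}$.

\subsection{The covariance matrix}

Let $\chi_{it}=(x_{it},w_{it})$ and $\Phi_{tt'}=E(\epsilon_{it}\epsilon_{it'}\mid\chi_{it},\chi_{it'})$. The summands of $\Sigma_T$ are $E(\Phi_{tt'}v_{it}v_{it'}')$, whereas RSS print $\Phi_{tt'}\Omega_x$. The two agree if $\Phi_{tt'}=\sigma^21\{t=t'\}$. In general the printed expression is random, and it can be wrong even when it is constant. For example, let $\epsilon_{it}=\sigma_{it}+\sigma_{i,t-1}$, where all $x_{it}$ and $\sigma_{it}$ are independent signs, independent of the controls. Then $\Sigma_T=2$, while the printed formula gives $4-2/T$.

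\subsection{Bandwidth, support and moments}

\begin{proposition}\label{prop:sharp}
Let $k(s)=\frac34(1-s^2)_+$, let $h\to0$, and let $T\ge2$ be fixed or tend to infinity. For each statement below there is a model (\ref{eq:factor}), with a bounded scalar regressor and $\Omega_x=1$, that satisfies all distributional conditions in Assumptions 2.1--2.11 of RSS and for which the statement holds.
\begin{itemize}
\item[a)] $\W=[0,1]^d$, the errors are bounded, and whenever $nh^{2d}\to\infty$,
\[
\sqrt n(\widehat\beta-\beta)=\sqrt nP_n[v\epsilon]+\{1/25+o_p(1)\}\sqrt{nh^8}+o_p(1).
\]
\item[b)] $\W=[0,1]^d$, the errors are bounded, and whenever $nh^d/\log n\to\infty$,
\[
\sqrt n(\widehat\beta-\beta)=\sqrt nP_n[v\epsilon]-\frac{\kappa_T+o_p(1)}{\sqrt{nh^{2d}}}+o_p(1),
\]
where $\kappa_T=\frac{T-1}{4T}\{2(3/4)^d-(3/5)^d\}$ is bounded away from zero.
\item[c)] $d=1$, the errors are bounded, and for $h=n^{-1/5}$ the matrix $S$ is undefined with probability bounded away from zero.
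\item[d)] $\W=[0,1]$, all conditional moments of $\epsilon$ given $(x,w)$ are almost surely finite, and for $h=n^{-1/3}$ the sequence $\sqrt n(\widehat\beta-\beta)$ is not tight.
\end{itemize}
\end{proposition}

For bounded regressors and $T=O(\log N)$, the bandwidth conditions of RSS admit $h=n^{-a}$ for every $0<a<1/d$. Each part of the proposition therefore contradicts the printed theorem, and no part of Assumption \ref{as:new} can be deleted from Theorem \ref{thm:main}. We do not claim that parts c) and d) of that assumption are the weakest possible.

Parts a) and b) are sharp. Among bandwidths with $h\to0$ and $nh^d/\log n\to\infty$, they are necessary and sufficient for the conclusion to hold in all models that satisfy the other assumptions. For $h=n^{-a}$ they read $1/8<a<1/(2d)$. This forces $d\le3$, and it forces $d\le2$ for the choice $a=1/5$ recommended by RSS. The model in b) has a lagged dependent variable, so its bias is akin to that of \citet{Nickell}. Biases caused by small bandwidths are studied for general semiparametric estimators by \citet{CattaneoJansson}.

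\section{Conclusion}\label{sec:con}

Once the kernel is factorized, the linearization of $\widehat\beta$ uses the dependence structure only through a bound on the variance of a sample mean. For this reason one argument serves both short and long panels. The resulting remainder has order $h^4+(nh^d)^{-1}+o_p(n^{-1/2})$, and both of its leading terms are attained in models that RSS allow.

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use two classical facts about a centered, strictly stationary, strongly mixing real sequence $(\xi_t)$ with $E|\xi_1|^p<\infty$ for some $p>2$.
\begin{itemize}
\item[(D)] $|E\xi_1\xi_{1+\tau}|\le C\alpha(\tau)^{1-2/p}(E|\xi_1|^p)^{2/p}$ for an absolute constant $C$ \citep{Davydov}.
\item[(I)] If $\sum_\tau\alpha(\tau)^{1-2/p}<\infty$, then the variance of $T^{-1/2}\sum_{t\le T}\xi_t$ tends to some $\sigma^2\in[0,\infty)$, and this sum converges in law to $\mathcal N(0,\sigma^2)$ \citep[Theorem 18.5.3]{IL}.
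\end{itemize}
Put $\delta=(nh^d)^{-1/2}$. Assumption \ref{as:new} b) is equivalent to $h^{-d/2}\delta\to0$, and also to $\delta^2=o(n^{-1/2})$. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $\R^d$. Positive constants $c$ and $C$ do not depend on $n$.

\medskip\noindent\textbf{A variance inequality.}
For every function $\varphi$ of one observation, with values in any separable real Hilbert space,
\begin{equation}\label{eq:var}
E\|(P_n-P)\varphi\|^2\le \frac Cn\big(P\|\varphi\|^{8/3}\big)^{3/4}.
\end{equation}
For real $\varphi$, independence across units shows that the left side equals $(nT)^{-1}\sum_{t,t'}\mathrm{Cov}(\varphi_{1t},\varphi_{1t'})$. If $T$ is fixed, apply Cauchy--Schwarz. Otherwise apply (D) with $p=8/3$, noting that $\sum\alpha(\tau)^{1/4}<\infty$ because $\vartheta=3+\gamma+2/\gamma>5$.

The extension to Hilbert spaces is standard \citep[cf.][]{DehlingPhilipp}. Let $\varphi_j$ be the coordinates of $\varphi$ in an orthonormal basis. Apply the real case to $\sum_{j\le J}a_j\varphi_j$, and average over independent standard normal $a_j$. The left side becomes $\sum_{j\le J}E[(P_n-P)\varphi_j]^2$. On the right, Jensen's inequality moves the average inside the power $3/4$, and $E_a|\sum_{j\le J} a_j\varphi_j|^{8/3}\le C\|\varphi\|^{8/3}$. Letting $J\to\infty$ gives (\ref{eq:var}).

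\medskip
Call $L(s)=\prod_{j=1}^dl_j(s_j)$ \emph{admissible} if each $l_j$ is Lipschitz with compact support. The entries of $Kq$ and $Kqq'$ are admissible. In the two lemmas, $U$ and $Z$ are real functions of one observation, possibly depending on $n$, with $PU^4+PZ^4\le C$. We write
\[
F_{U,L}(z)=(P_n-P)\big[U L_h(w-z)\big].
\]
Both lemmas hold under Assumptions \ref{as:kernel}--\ref{as:new}, even with $nh^8\to0$ weakened to $h\to0$.

\begin{lemma}\label{lem:kernel}
Let $L$ be admissible and $F=F_{U,L}$. Then
\begin{itemize}
\item[(a)] $\sup_z|F(z)|=o_p(1)$;
\item[(b)] $P_n[|Z|F(w)^2]=O_p(\delta^2)$;
\item[(c)] $P_n[ZF(w)]=O_p(\delta^2)$ if $E(Z\mid w)=0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:kernel}:}
For a bounded $G\in L^2(\R^d)$, the function $UG_h(w-\cdot)$ has $L^2$ norm $|U|h^{-d/2}\|G\|_2$. Hence (\ref{eq:var}) gives
\begin{equation}\label{eq:L2}
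\|F_{U,G}\|_2=O_p(\delta).
\end{equation}
Let $\partial l_j$ be the almost everywhere derivative of $l_j$. The fundamental theorem of calculus, applied to $e^sl_j(s)$, gives
\[
l_j(r)=\int_{-\infty}^re^{-(r-s)}(l_j+\partial l_j)(s)\,ds .
\]
Put $\Gamma(s)=\prod_je^{-s_j}1\{s_j>0\}$ and $\Lambda(s)=\prod_j(l_j+\partial l_j)(-s_j)$, so that $\Lambda$ is bounded with compact support. Taking products and rescaling, we get $L_h(w-z)=\int\Lambda_h(z-s)\Gamma_h(w-s)\,ds$. Therefore
\begin{equation}\label{eq:conv}
F(z)=\int\Lambda_h(z-s)H(s)\,ds,\qquad H=F_{U,\Gamma},\qquad\|H\|_2=O_p(\delta).
\end{equation}
We apply Cauchy--Schwarz to (\ref{eq:conv}) in three ways. Each bound holds sample by sample, so it does not matter that $F$ is evaluated on the data used to build it.

For (a), $\sup|F|\le\|\Lambda_h\|_2\|H\|_2=O_p(h^{-d/2}\delta)=o_p(1)$.

For (c), $P[Z\Lambda_h(w-s)]=0$ for all $s$, so by (\ref{eq:L2})
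\[
|P_n[ZF(w)]|=\Big|\int F_{Z,\Lambda}(s)H(s)\,ds\Big|\le\|F_{Z,\Lambda}\|_2\|H\|_2=O_p(\delta^2).
\]

For (b), choose an admissible $M\ge|\Lambda|$. Then $F(z)^2\le\|M\|_1\int M_h(z-s)H(s)^2ds$, so
\[
P_n[|Z|F(w)^2]\le C\int H^2\,\big(F_{|Z|,M}+\mu\big),\qquad\mu(s)=P[|Z|M_h(w-s)].
\]
By (a), $\int H^2F_{|Z|,M}=o_p(\delta^2)$. To bound $\int H^2\mu$, use (\ref{eq:var}) in $L^2(\mu(s)ds)$. In that space $U\Gamma_h(w-\cdot)$ has squared norm $h^{-d}U^2\psi(w)$, where $\psi=(\Gamma^2)_h*\mu$. Since $\rho$ is bounded, Young's convolution inequality gives $\|\psi\|_4\le C\|\mu\|_4\le C(PZ^4)^{1/4}$. By H\"older's inequality, $P[(U^2\psi)^{4/3}]\le(PU^4)^{2/3}(P\psi^4)^{1/3}\le C$. Hence $E\int H^2\mu\le C\delta^2$.
\done

\begin{lemma}\label{lem:ll}
Let $m(w)=E(U\mid w)$ be a fixed function, twice continuously differentiable near $\W$. With probability tending to one, the smoothing error $\Delta=e_1'\widehat A^{-1}\widehat V-m$ is defined on all of $\W$. There is a nonrandom $\bar\Delta$ with $\sup_{\W}|\bar\Delta|=O(h^2)$ and $P_n(\Delta-\bar\Delta)^2=O_p(\delta^2)$. If $E(Z\mid w)=0$, then
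\[
P_n[Z\Delta(w)]=O_p(h^2n^{-1/2}+\delta^2).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:ll}:}
The expectations of $\widehat A$ and $\widehat V$ are the uniformly bounded functions
\[
A(z)=\int (Kqq')(s)\,\rho(z+hs)\,ds,\qquad V(z)=\int (Kq)(s)\,(m\rho)(z+hs)\,ds .
\]
For a unit vector $a$ and small $\eta>0$, the set $\{s\in\operatorname{supp}K:|a'q(s)|\le\eta\}$ has $K$-mass at most $C\eta$. Indeed, if it is nonempty then the gradient of $a'q$ has norm at least $c$, so the set lies in a slab of width $2\eta/c$. By Assumption \ref{as:new} c), $a'A(z)a\ge(\inf_\W\rho)\,\eta^2(c_0-C\eta)$ for $z\in\W$. Fixing a small $\eta$ shows that $A^{-1}$ is uniformly bounded on $\W$. By Lemma \ref{lem:kernel}(a), so is $\widehat A^{-1}$, on an event whose probability tends to one. We work on that event.

Put $\theta=A^{-1}V$ and $\bar\Delta=e_1'\theta-m$. Taylor's formula gives $V=A\,(m,h\nabla m')'+O(h^2)$ uniformly on $\W$, so $\bar\Delta=O(h^2)$. With $D=(\widehat V-V)-(\widehat A-A)\theta$ we have
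\begin{equation}\label{eq:res}
\Delta-\bar\Delta=e_1'\widehat A^{-1}D=e_1'A^{-1}D-e_1'\widehat A^{-1}(\widehat A-A)A^{-1}D .
\end{equation}
Let $F_1,\dots,F_J$ be the entries of $\widehat A-A$ and $\widehat V-V$. Lemma \ref{lem:kernel} applies to each of them. The first equality in (\ref{eq:res}) gives $(\Delta-\bar\Delta)^2\le C\sum F_j^2$, so $P_n(\Delta-\bar\Delta)^2=O_p(\delta^2)$ by part (b). The second equality gives
\[
\Delta=\bar\Delta+\sum_ja_jF_j+r,\qquad|r|\le C\sum_jF_j^2,
\]
with nonrandom, uniformly bounded functions $a_j$. If $E(Z\mid w)=0$, then $P_n[Z\bar\Delta]=O_p(h^2n^{-1/2})$ by (\ref{eq:var}). Also $P_n[Za_jF_j]=O_p(\delta^2)$ by part (c), applied to $Za_j(w)$, and $P_n|Zr|=O_p(\delta^2)$ by part (b).
\done

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Apply Lemma \ref{lem:ll} to each coordinate of $x$ and to $U=g(w)+\epsilon$, and call the smoothing errors $\Delta_x$ and $\Delta_g$. By (\ref{eq:plm}) and (\ref{eq:beta}),
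\[
\widehat\beta-\beta=\big\{P_n[(v-\Delta_x)(v-\Delta_x)']\big\}^{-1}P_n[(v-\Delta_x)(\epsilon-\Delta_g)] .
\]
The lemma gives $P_n\|\Delta_x\|^2+P_n\Delta_g^2=O_p(h^4+\delta^2)$. Applying (\ref{eq:var}) to truncations shows that $P_n\varphi\overset{p}{\to}P\varphi$ for every fixed integrable $\varphi$, in particular for $vv'$. So the matrix in braces tends in probability to $\Omega_x$. Since $E(v\mid w)=0$ and $E(\epsilon\mid w)=0$, the lemma also bounds $P_n[v\Delta_g]$ and $P_n[\epsilon\Delta_x]$. Using Cauchy--Schwarz for $P_n[\Delta_x\Delta_g]$, we obtain
\begin{equation}\label{eq:lin}
P_n[(v-\Delta_x)(\epsilon-\Delta_g)]=P_n[v\epsilon]+O_p(h^2n^{-1/2}+h^4+\delta^2)=P_n[v\epsilon]+o_p(n^{-1/2}).
\end{equation}

Now fix a vector $a$ and write
\[
\sqrt nP_n[a'v\epsilon]=N^{-1/2}\sum_{i=1}^N\xi_{iT},\qquad \xi_{iT}=T^{-1/2}\sum_{t=1}^Ta'v_{it}\epsilon_{it}.
\]
The $\xi_{iT}$ are i.i.d.\ across $i$, with mean zero and variance $a'\Sigma_Ta$. In case (i) the ordinary central limit theorem applies. In case (ii), use (I) with $p=2(1+\gamma)$, for which $\vartheta(1-2/p)=2+\gamma>1$. It shows that $a'\Sigma_Ta$ converges for every $a$, so $\Sigma_\infty$ exists. It also shows that $\xi_{1T}$ tends in law to $\mathcal N(0,a'\Sigma_\infty a)$, with convergence of second moments. Hence the variables $\xi_{1T}^2$ are uniformly integrable, and
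\[
E\big[\xi_{1T}^21\{|\xi_{1T}|>\eta\sqrt N\}\big]\to0\qquad\text{for every }\eta>0,
\]
however $N$ and $T$ diverge. This is Lindeberg's condition. In both cases the Cram\'er--Wold device and Slutsky's lemma complete the proof.
\done

\bigskip
The rest of the appendix concerns only the counterexamples.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:sharp}:}
Take $\beta=0$ throughout, and $m_0=0$ except in a).

\smallskip\emph{Part a).}
Let the observations be i.i.d.\ over $(i,t)$, with $w$ uniform on $[0,1]^d$ and first coordinate $w_1$. Let $\zeta\in\{0,1\}$ satisfy $E(\zeta\mid w)=w_1^2$, let $v$ and $u$ be signs independent of each other and of $(w,\zeta)$, and put $x=w_1^2+v$. Take $\lambda_i=\sum_t2\zeta_{it}3^{-t}$ and $f_t=t$. Each ternary digit is locally constant on the Cantor set, so there is a smooth $m_0$ with $m_0(\lambda_i,f_t)=\zeta_{it}$.

Then $g(w)=B_x(w)=w_1^2$, so $\Delta_x$ and $\Delta_g$ have the same $\bar\Delta$. It equals $h^2\int s^2k(s)ds=h^2/5$ at points farther than $h$ from the boundary, and it is $O(h^2)$ elsewhere. By Lemma \ref{lem:ll},
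\[
P_n[\Delta_x\Delta_g]=P_n\bar\Delta^2+O_p(h^2\delta+\delta^2)=h^4/25+o_p(h^4+n^{-1/2}),
\]
since $\delta=o(n^{-1/4})$. The other terms in (\ref{eq:lin}) are bounded as before.

\smallskip\emph{Bounds for b) and d).}
In these two models the $w_{it}$ are uniform on $[0,1]^d$, and they are independent within each of the two families $\{t\text{ even}\}$ and $\{t\text{ odd}\}$. For admissible $L$ and fixed $\eta>0$, Bernstein's inequality gives $\Pr(|F_{1,L}(z)|>\eta)\le4\exp(-cnh^d)$. The function $F_{1,L}$ has Lipschitz constant $O(h^{-d-1})$. If $nh^d/\log n\to\infty$, a union bound over a grid of size polynomial in $n$ therefore gives $\sup|F_{1,L}|=o_p(1)$.

Index the observations by $a,b$, and measure distances in the maximum norm. With probability tending to one, $\widehat A^{-1}$ is bounded on $\W$ and every cube of side $4h$ contains at most $C\delta^{-2}$ observations. On this event, which depends only on the controls,
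\[
S_{ab}=n^{-1}e_1'\widehat A(w_a)^{-1}(Kq)_h(w_b-w_a)\quad\text{satisfies}\quad|S_{ab}|\le C\delta^21\{|w_a-w_b|\le h\}.
\]
Write $(I-S)'(I-S)=I-R$ with $R=S+S'-S'S$. It follows that
\begin{equation}\label{eq:R}
|R_{ab}|\le C\delta^21\{|w_a-w_b|\le2h\},\qquad\sum_{a,b}R_{ab}^2\le Ch^{-d}.
\end{equation}

\smallskip\emph{Part b).}
Let $y_{it}=u_{it}$, $t\ge0$, be independent signs, and let $x_{it}=y_{i,t-1}$. Independently of these, put $w_{it}=\omega_{i,t+\zeta_{it}}$, where the $\omega_{it}$ are uniform on $[0,1]^d$, the $\zeta_{it}$ are uniform on $\{0,1\}$, and all are independent. The observations of each unit form a stationary 1-dependent sequence, and $E(u_{it}\mid x_{it},w_{it})=0$.

For $a=(i,t)$ write $a^-=(i,t-1)$. Given the controls, $X'RY=\sum_{a,b}R_{ab}u_{a^-}u_b$ has mean $\sum_{a:t\ge2}R_{aa^-}$ and variance at most $2\sum R_{ab}^2$. By (\ref{eq:R}) it differs from this mean by $O_p(h^{-d/2})$.

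The controls $w_a$ and $w_{a^-}$ coincide with probability $1/4$, and otherwise they are independent. By (\ref{eq:R}), the untied pairs contribute $O_p(nh^d\delta^2)=O_p(1)$ to the mean. For a tied pair, $R_{aa^-}=R_{aa}$. At points farther than $h$ from the boundary we have $A=\operatorname{diag}(1,I_d/5)$. Hence, uniformly over $w_a$ farther than $2h$ from the boundary,
\[
R_{aa}=2S_{aa}-\sum_bS_{ba}^2=\delta^2\Big\{2K(0)-\int K^2+o_p(1)\Big\}.
\]
There are $N(T-1)\{1/4+o_p(1)\}$ tied pairs, and $O_p(nh)$ of them lie within $2h$ of the boundary. As $K(0)=(3/4)^d$ and $\int K^2=(3/5)^d$, we get $X'RY=h^{-d}\{\kappa_T+o_p(1)\}$. Likewise $X'RX=\operatorname{tr}R+O_p(h^{-d/2})=o_p(n)$. Since $X'X=n$ and $X'Y=nP_n[v\epsilon]$, the expansion follows.

\smallskip\emph{Part c).}
Let the observations be i.i.d., with $x,u,w$ independent, $x$ and $u$ signs, and $w$ uniform on $\W=\{0\}\cup\bigcup_{j\ge1}[2^{-j},2^{-j}+2^{-10j}]$. Choose $j$ with $1\le n2^{-10j}<2^{10}$. With probability bounded away from zero, the $j$th interval contains exactly one observation. Its distance from the rest of $\W$ is at least $2^{-j-2}\ge n^{-1/10}/4$, which exceeds $h$ for large $n$. At that observation $\widehat A$ has rank one.

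\smallskip\emph{Part d).}
Let the observations be i.i.d., with $w$ uniform on $[0,1]$, $x$ uniform on $\{-1,0,1\}$ and $\sigma$ a sign, all independent. Put $u=\sigma$ if $x\ne0$ and $u=\sigma w^{-7/8}$ if $x=0$. Then $E|u|<\infty$ and $vu=xu$ is bounded.

Let $b$ be the observation with the smallest control. Condition on controls for which $w_b\le1/n$ and the bounds above hold; this event has probability bounded away from zero. Since $S$ reproduces constants, row $b$ of $R$ sums to one. It has at most $C\delta^{-2}$ nonzero entries and $R_{bb}=o(1)$, so $\sum_{a\ne b}R_{ba}^2\ge c\delta^2=cn^{-2/3}$. The sum $\sum_{a\ne b}R_{ba}x_a$ is independent of $x_b$, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, with probability at least $c$ this sum exceeds $cn^{-1/3}$ in absolute value and $x_b=0$.

In that case the coefficient of $\sigma_b$ in $X'(I-R)Y$ is at least $cn^{7/8-1/3}$ in absolute value. By symmetry of $\sigma_b$, so is $X'(I-R)Y$ itself, with conditional probability at least $1/2$. The rows of the symmetric matrix $R$ have bounded absolute sums, so $X'(I-R)X\le Cn$. Thus $|\sqrt n\,\widehat\beta|\ge cn^{1/24}$ with probability bounded away from zero.
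\done

\end{document}
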